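# Sharp Conditioning Bounds for the Coherence-Inhibiting Model of Spectral Compressive Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral compressive sensing selects $K$ sinusoids of length $N$ from a $c$-times redundant DFT frame, subject to a bound $\nu$ on their pairwise coherence. Its analysis controls their Gram matrix by Geršgorin's theorem, which gives no lower bound once $K\nu$ exceeds about one. We determine the worst case in two regimes.

For $c\ge3$ and $\nu<\operatorname{sinc}(1-1/c)$, the smallest Gram eigenvalue, minimized over supports and signal lengths, is $(1+K\nu)^{-(1-2/c)}$ up to factors depending only on $c$. Above this threshold on $\nu$, it can be exponentially small in $K$.

On fine grids, in the limit $\nu\to0$, $K\nu\to t$, $K/N\to0$, $c\nu\to\infty$, the isometry constant tends to the top prolate eigenvalue $\lambda_0(t)$ when $t\le1/2$. For every $t$, the smallest eigenvalue is asymptotically within an absolute factor of $1-\lambda_0(t)$. The proof extends the recently established Donoho–Stark concentration inequality from linear phases to nondecreasing Lipschitz phases.

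*Keywords:* compressive sensing, coherence, redundant frames, Ingham inequality, prolate spheroidal functions

## 1. Introduction

Oversampling the discrete Fourier transform (DFT) improves the approximation of off-grid sinusoids, but it makes neighboring frame vectors nearly parallel. Duarte and Baraniuk [1] address this by allowing only supports whose elements have pairwise coherence at most $\nu$. They bound the isometry constant of this model by $(K-1)\nu$ [1, Lemma 2]. Consequently, their measurement bound assumes $K=O(1/\nu)$ [1, Corollary 1].

For arbitrary unit vectors this estimate is exact, as the regular simplex shows. Sinusoids might be expected to do much better: if their frequencies are $\kappa>1$ DFT bins apart, the isometry constant is at most $1/\kappa$ for every $K$ [2, 3, 4]. However, small coherence does not imply large separation, since sinusoids in adjacent bins are orthogonal. The model therefore reaches the critical separation of one bin, where these lower eigenvalue bounds vanish.

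This paper determines how far the bound of [1] can be improved. The answer depends on whether the grid is fine enough to place two admissible frequencies less than one bin apart.

On *coarse grids*, where it is not, the worst smallest eigenvalue decays as a power of $K\nu$. For redundancy $c\ge3$ the exact exponent is $1-2/c$ (Theorem 1). The parameters $c=10$, $\nu=0.1$ used in the experiments of [1] fall in this regime and give the order $K^{-4/5}$. Raising $\nu$ to $0.11$ makes the worst case exponentially small.

On *fine grids*, in the scaling limit with $K\nu\to t$, an arithmetic progression is the worst support (Theorem 2). This holds exactly for $t\le1/2$, and up to an absolute factor in the smallest eigenvalue for all $t$. The underlying operator inequality (Theorem 3) contains the concentration inequality conjectured by Donoho and Stark [5] and proved by Abreu and Speckbacher [6].

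Section 2 fixes notation. Sections 3 and 4 treat the two regimes, and Section 5 discusses earlier work and open cases. Supporting proofs are in the appendices.

## 2. Background

### 2.1. The coherence-inhibiting model

We measure frequency in DFT bins and write $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$. For $x\in\mathbb R/N\mathbb Z$, let
$$\mathbf e_x=N^{-1/2}\big(e^{2\pi ixn/N}\big)_{n=0}^{N-1}.$$
The frame of integer redundancy $c$ consists of the $\mathbf e_x$ with $x\in c^{-1}\mathbb Z$. For frequencies at circular distance $d$,
$$|\operatorname{sinc}d|\le|\langle\mathbf e_x,\mathbf e_y\rangle|=\frac{|\sin\pi d|}{N\sin(\pi d/N)}\le\frac1{2d}.\tag{1}$$

A set $\Omega$ of at most $K$ grid frequencies is *admissible* if $|\langle\mathbf e_x,\mathbf e_y\rangle|\le\nu$ for all distinct $x,y\in\Omega$. With $G_\Omega$ its Gram matrix, define
$$\sigma=\min_\Omega\lambda_{\min}(G_\Omega),\qquad \delta=\max_\Omega\|G_\Omega-I\|,$$
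over admissible sets. Both depend on $(N,K,c,\nu)$. The bound of [1] reads $1-\sigma\le\delta\le(K-1)\nu$.

For a fixed finite set of real frequencies, $G_\Omega$ converges as $N\to\infty$ to the Gram matrix of the functions $e^{2\pi ix\xi}$ in $L^2[0,1]$. Replacing $[0,1]$ by another unit interval does not change its eigenvalues.

### 2.2. Classical tools

*Large sieve* [2], [4, (31)]. If the frequencies are $\kappa$-separated, the eigenvalues of $G_\Omega$ lie in $[1-1/\kappa,1+1/\kappa]$. The same then holds for the limiting Gram matrix.

*Kolmogorov's inequality* [7]. The projection $Q$ onto the negative Fourier modes of a circle satisfies $|\{|Qf|>\tau\}|\le C\|f\|_1/\tau$, with $C$ absolute.

*Prolate eigenvalue* [8, 9]. Let $\lambda_0(t)$ be the largest eigenvalue of the kernel $\operatorname{sinc}(x-y)$ on $[0,t]$. Equivalently, it is the largest fraction of its energy that an $L^2$ entire function of exponential type $1/2$ can have on an interval of length $2\pi t$. It lies in $(0,1)$, increases strictly with $t$, and satisfies
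$$1-\lambda_0(t)\sim2\pi\sqrt{2t}\,e^{-\pi t}\qquad(t\to\infty).\tag{2}$$

Throughout, $b$ and $C$ denote positive constants that may change from line to line. They may depend on $c$ in the proof of Theorem 1 and are absolute elsewhere.

## 3. Conditioning on Coarse Grids

### 3.1. The sharp exponent

Put $\nu_c=\operatorname{sinc}(1-1/c)$. For example, $\nu_{10}\approx0.1093$.

**Theorem 1.** *Let $c\ge3$ and $0<\nu<1$.*

*(a) If $\nu<\nu_c$, then for all $N$ and $K$,*
$$\sigma\ge b_c\,(1+K\nu)^{-(1-2/c)}.$$

*(b) For every $K$ there is an $N$ such that*
$$\sigma\le C_c\,(1+K\nu)^{-(1-2/c)}.$$
*The exponent persists for long signals: for every $\eta>0$,*
$$\limsup_{N\to\infty}\sigma\le C_{c,\nu,\eta}\,K^{-(1-2/c)+\eta}.$$

*(c) If $\nu>\nu_c$, then $\limsup_{N\to\infty}\sigma\le K\cos^{2K-2}(\pi/(2c))$.*

We prove (a) here and give the examples for (b) and (c) in Appendix A. The proof turns a small eigenvalue into two functions, one nearly analytic and one nearly anti-analytic, whose ratio is everywhere a $c$th root of unity. Their $c$th powers coincide, which forces both to be small.

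### 3.2. Proof of the lower bound

Let $\{x_k\}$ be admissible and let $a\ne0$ be a coefficient vector. Define
$$s(n)=N^{-1/2}\sum_ka_ke^{2\pi ix_kn/N}\quad(n\in\mathbb Z),\qquad \varepsilon=\sum_{n=0}^{N-1}|s(n)|^2.$$
We must show $\|a\|_2^2\le C\varepsilon(1+K\nu)^{1-2/c}$.

By (1) and $\nu<\nu_c$, the frequencies are at least one bin apart. There are thus at most $N$ of them, and $\varepsilon>0$. The numbers $u_k=e^{2\pi ix_k}$ are $c$th roots of unity. If they all agree then $G_\Omega=I$, so assume they do not.

When $u_j\ne u_k$, the distance $d$ between $x_j$ and $x_k$ satisfies $d\ge1+1/c$. By (1), it also satisfies $d\ge\sin(\pi/c)/(\pi\nu)$. Hence
$$d-1\ge\frac d{c+1}\ge g:=\frac{\sin(\pi/c)}{\pi(c+1)\nu}.$$
So the cells $J_k=[x_k-\frac12,x_k+\frac12)$ are disjoint, and cells with different values of $u_k$ are at least $g$ apart.

On $\mathbb R/N\mathbb Z$, set
$$f=\sum_k a_k\mathbf 1_{J_k},\qquad f_1=\sum_k a_ku_k\mathbf 1_{J_k}.$$
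Use the coefficients $\hat f(n)=N^{-1/2}\int f(x)e^{2\pi ixn/N}dx$. Let $P$ project onto $n\ge0$, and let $Q=I-P$. Then
$$\hat f(n)=s(n)\operatorname{sinc}(n/N),\qquad \hat f_1(n)=s(n+N)\operatorname{sinc}(n/N).$$

*Step 1: the spectra are nearly one-sided.* Let
$$S(\xi)=\operatorname{sinc}(\xi)\operatorname{sinc}(\xi-1)=\frac{\sin^2\pi\xi}{\pi^2\xi(1-\xi)}.$$
Parseval's identity gives
$$\sum_nS(n/N)|s(n)|^2=\int f\,\overline{f_1}\,e^{2\pi ix}dx=\sum_k|a_k|^2\int_{-1/2}^{1/2}e^{2\pi iy}dy=0.$$
We have $0\le S\le1$ on $[0,1)$ and $S\le0$ elsewhere. Therefore
$$\sum_{n\notin[0,N)}|S(n/N)|\,|s(n)|^2\le\varepsilon.$$
Also $|S(\xi)|\ge\operatorname{sinc}^2\xi$ for $\xi\ge1$, and $|S(\xi)|\ge\operatorname{sinc}^2(\xi-1)$ for $\xi<0$. It follows that
$$\|Pf\|_2^2+\|Qf_1\|_2^2\le3\varepsilon.\tag{3}$$

*Step 2: smoothing at scale $g$.* The autocorrelations of $f$ and $f_1$ agree at shifts smaller than $g$. With $\theta_n=2\pi gn/N$, this gives
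$$\sum_n\big(|\hat f(n)|^2-|\hat f_1(n)|^2\big)\sin(y\theta_n)=0\qquad(0<y<1).$$
Integrate against $(1-y)\,dy/y$ on $[y_0,1]$ and let $y_0\to0$. The truncated sine integrals are uniformly bounded, so
$$\sum_nW(\theta_n)|\hat f(n)|^2=\sum_nW(\theta_n)|\hat f_1(n)|^2,\qquad W(\theta)=\int_0^\theta\frac{1-\cos v}{v^2}\,dv.$$
The function $W$ is odd, increasing and bounded, and $|W(\theta)|\ge b\min(1,|\theta|)$. Separating positive and negative $n$ and using (3), we get
$$\sum_n|W(\theta_n)|\,|\hat f(n)|^2\le C\varepsilon.$$

Let $F$ and $F_1$ be the moving averages of $f$ and $f_1$ over centered windows of length $g$. The last estimate yields
$$\|f-F\|_2^2\le C\varepsilon.\tag{4}$$
Each open window meets cells with at most one value of $u_k$. Hence $F^c=F_1^c$ everywhere. By (3) and Cauchy–Schwarz, the function $r=|PF|+|QF_1|$ satisfies
$$\|r\|_2\le C\sqrt\varepsilon,\qquad\|r\|_\infty\le C\sqrt{\varepsilon/g}.$$

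*Step 3: taking $c$th powers.* Put $A=QF$ and $B=PF_1$, which are bounded functions. Then $A^c$ has only negative modes and $B^c$ has only nonnegative modes, so $A^c=Q(A^c-B^c)$. Since $F^c=F_1^c$,
$$|A^c-B^c|\le C\big(r|A|^{c-1}+r^c\big).$$
Define $M=\sup_{\tau>0}\tau\,|\{|A|>\tau\}|^{1/c}$, which is finite. Kolmogorov's inequality gives
$$M^c\le C\int r|A|^{c-1}+C\int r^c.$$

Because $c>2$, for every $\tau>0$ we have
$$\int_{|A|\le\tau}|A|^{2c-2}\le CM^c\tau^{c-2},\qquad\int_{|A|>\tau}|A|^{c-1}\le CM^c/\tau.$$
Using the $L^2$ bound for $r$ on the first region and the $L^\infty$ bound on the second,
$$M^c\le C\sqrt\varepsilon\,M^{c/2}\tau^{c/2-1}+C\sqrt{\varepsilon/g}\,\frac{M^c}\tau+C\varepsilon(\varepsilon/g)^{c/2-1}.$$
Take $\tau$ to be a large constant multiple of $\sqrt{\varepsilon/g}$, so that the middle term is at most $M^c/2$. Solving the remaining quadratic inequality in $M^{c/2}$ gives $M^2\le C\varepsilon g^{2/c-1}$.

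The support of $f$ has measure at most $K$, so
$$\int_{\operatorname{supp}f}|A|^2\le M^2\int_0^Ky^{-2/c}dy\le C\varepsilon(K/g)^{1-2/c}.$$
Finally, $f=A+PF+(f-F)$. By (3) and (4),
$$\|a\|_2^2=\|f\|_2^2\le C\varepsilon(1+K\nu)^{1-2/c}.\qquad\square$$

## 4. Conditioning on Fine Grids

### 4.1. The prolate limit

**Theorem 2.** *Fix $t>0$, and let the parameters vary so that*
$$\nu\to0,\qquad K\nu\to t,\qquad K/N\to0,\qquad c\nu\to\infty.$$

*(a) If $t\le1/2$, then $\delta\to\lambda_0(t)$ and $\sigma\to1-\lambda_0(t)$.*

*(b) For every $t$, with an absolute constant $b>0$,*
$$b\,(1-\lambda_0(t))\le\liminf(1-\delta)\le\limsup\sigma\le1-\lambda_0(t).$$

Since $\lambda_0(1/2)\approx0.47$, part (a) covers the isometry constants $0.1$ and $1/3$ used in [1]. A constant test function shows that $\lambda_0(t)\ge t-\pi^2t^3/36$, so in this range Geršgorin's bound can be improved only slightly. For large $t$, part (b) and (2) give the order $\sqrt t\,e^{-\pi t}$.

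Theorems 1(b) and 2 also show that the hypothesis $K=O(1/\nu)$ cannot be dropped from [1, Corollary 1]. Taking more Gaussian measurements does not help, because they approximately preserve the small norm of the offending combination of sinusoids.

Appendix B deduces Theorem 2 from the following continuum statement. Let $E\subset\mathbb R$ be a finite union of disjoint compact intervals of total length $2\pi t$. Let $u:E\to\mathbb C$ satisfy
$$|u|=1,\qquad|u(x)-u(y)|\le|x-y|.\tag{5}$$
Let $T$ be the self-adjoint operator on $L^2(E)$ with kernel
$$k(x,y)=\frac{u(x)\overline{u(y)}-1}{2\pi i(x-y)}.\tag{6}$$

**Theorem 3.** *Assume (5).*

*(a) If $t\le1/2$, then $\|T\|\le\lambda_0(t)$.*

*(b) If $u=e^{i\varphi}$ on $E$, where $\varphi$ is nondecreasing and 1-Lipschitz on $\mathbb R$, then $T\le\lambda_0(t)I$ for every $t$.*

*(c) For every $t$, $1-\|T\|\ge b\,(1-\lambda_0(t))$, with $b>0$ absolute.*

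For $u(x)=e^{ix}$, the operator $T$ is a band-limiting projection compressed to $E$. Part (b) is then the Donoho–Stark inequality.

### 4.2. Analytic certificates

Write $\mathbb C_+$ for the upper half-plane. A *Schur function* is an analytic function on $\mathbb C_+$ bounded in modulus by one. For $0<\lambda<1$, let
$$\mathcal D_\lambda=\{z:|(1+\lambda)z-1|\le\lambda\}.$$
This is the disc with diameter $[\frac{1-\lambda}{1+\lambda},1]$. The following criterion is of Helson–Szegő type [10].

**Lemma 1.** *If a Schur function $w$ satisfies $uw\in\mathcal D_\lambda$ almost everywhere on $E$, then $T\le\lambda I$.*

*Proof.* Extend $u$ by $1$ off $E$. Let $P_+$ project $L^2(\mathbb R)$ onto the Hardy space $H^2$. Then $T$ is the compression of $P_+-uP_+\bar u$ to $E$. Hence $I+T=UU^*$, where $U(F,G)=\mathbf 1_E(F+uG)$ for $F\in H^2$ and $G\perp H^2$.

The hypotheses on $w$ give the pointwise inequality
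$$\mathbf 1_E|F+uG|^2\le(1+\lambda)\big(|F|^2+|G|^2+2\operatorname{Re}(wF\bar G)\big).$$
The last term integrates to zero, since $wF\in H^2$. Thus $\|U\|^2\le1+\lambda$. $\square$

We construct $w$ in logarithmic coordinates, where $\mathcal D_\lambda$ becomes
$$H_\lambda=-i\log\mathcal D_\lambda=\{\alpha+iv:\ |\alpha|<\pi/2,\ \cos\alpha\ge\cosh v-\lambda\sinh v\}.$$
This set is compact and convex, has analytic boundary, and meets $\mathbb R$ only at $0$. It contains the segment $[0,iV]$, where $V=\log\frac{1+\lambda}{1-\lambda}$.

Let $X:\mathbb C_+\to\mathbb C_+\setminus H_\lambda$ be the conformal map with $X(z)=z+O(1/z)$ at infinity. It extends continuously to $\mathbb R$. It maps a centered interval $I_\lambda$ onto $\partial H_\lambda$, with both endpoints going to $0$, and maps the rest of the line onto $\mathbb R\setminus\{0\}$.

**Lemma 2.** *We have $\lambda_0(|I_\lambda|/2\pi)=\lambda$, and $|X(z)|^2\ge V\operatorname{Im}z$ on $\mathbb C_+$.*

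The proof is in Appendix C.

We pass from an interval to $E=\bigcup_j[\alpha_j,\beta_j]$ by a rational map familiar from the Boole and Stein–Weiss identities [11]:
$$R(z)=\prod_j\frac{z-\alpha_j}{z-\beta_j}=\exp\int_E\frac{dy}{z-y},\qquad h=\pi t\,\frac{R+1}{R-1}.$$
On $\mathbb C_+$ we have $-\pi<\arg R<0$, so $\operatorname{Im}h>0$. Since $h(z)=z+O(1)$ at infinity, $\operatorname{Im}h(z)\ge\operatorname{Im}z$. The poles of $h$ are simple and real, and $h^{-1}([-\pi t,\pi t])=E$.

Given $a\ge1$, take $\lambda=\lambda_0(at)$ and put $Y=X(ah)$. By Lemma 2, $Y(E)\subset\partial H_\lambda$. The function $a/Y$ has negative imaginary part on $\mathbb C_+$, is real and analytic on $\mathbb R\setminus E$, and is asymptotic to $1/z$. Its Herglotz representation is therefore
$$\frac a{Y(z)}=\int\frac{d\mu(y)}{z-y},$$
with $\mu$ a probability measure on $E$. Taking imaginary parts at $x+ir$ and using Lemma 2,
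$$\mu([x-r,x+r])\le\frac{2ra}{|Y(x+ir)|}\le2\sqrt{ar/V}.\tag{7}$$
In particular, $\mu$ has no atoms.

**Lemma 3.** *Let $\varphi:\mathbb R\to\mathbb R$ be Lipschitz, and suppose that*
$$m(x):=\frac1a\int\frac{\varphi(x)-\varphi(y)}{x-y}\,d\mu(y)\in[0,1]\qquad\text{for all }x\in\mathbb R.$$
*Then some Schur function $w$ satisfies $e^{i\varphi}w\in\mathcal D_{\lambda_0(at)}$ on $E$.*

*Proof.* Define
$$q(z)=-\frac{Y(z)}a\int\frac{\varphi(y)\,d\mu(y)}{z-y}.$$
With $x=\operatorname{Re}z$,
$$q(z)+\varphi(x)=\frac{Y(z)}a\int\frac{\varphi(x)-\varphi(y)}{z-y}\,d\mu(y).$$
The integrand is uniformly bounded. By dominated convergence, $q$ extends continuously to $\mathbb R$ away from the poles of $h$, with $q+\varphi=Ym$. At these points $\operatorname{Im}q\ge0$.

Near a pole $p$ of $h$, the function $q$ is meromorphic and real on $\mathbb R$. Its principal part is $m(p)$ times that of $Y$, so $\liminf_{z\to p}\operatorname{Im}q\ge0$. Also, $q$ is bounded near infinity. The minimum principle gives $\operatorname{Im}q\ge0$ on $\mathbb C_+$, and $w=e^{iq}$ is a Schur function.

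On $E$, convexity and $0\in H_\lambda$ give $Ym\in H_\lambda$. Hence $e^{i\varphi}w=e^{iYm}\in\mathcal D_\lambda$. $\square$

Under (5), the phase of $u$ may decrease, and its slope across a gap of $E$ may exceed one. The next lemma, proved in Appendix D, handles both effects at the cost of an absolute factor.

**Lemma 4.** *There are absolute constants $b_1,C_1,r_0>0$ with the following property. Given (5) and $0<\gamma\le1$, there are a Schur function $w_1$ and a real Lipschitz function $\varphi_1$ on $\mathbb R$ such that*

- *$|w_1|\ge b_1$ on $\mathbb R$, and $uw_1=|w_1|e^{i\varphi_1}$ on $E$;*
- *$-C_1/\gamma\le\varphi_1'\le1+\gamma^2$ almost everywhere;*
- *$\varphi_1(y)-\varphi_1(x)\ge(y-x)/2$ whenever $y-x\ge r_0$.*

### 4.3. Proof of Theorem 3

(a) Take $x<y$ in the interior of $E$. Write $|E\cap[x,y]|=2s\le\pi$, and let $g=y-x-2s$ be the total length of the gaps between them. Let $2\theta\le\pi$ be the angular distance between $u(x)$ and $u(y)$. We claim that
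$$|u(x)-u(y)|=2\sin\theta\le\frac{\sin s}s\,(y-x).\tag{8}$$

This is immediate if $\theta\le s$, so suppose $\theta>s$. If $g\le2$, then (5) and superadditivity of $\arcsin$ give $\theta\le s+\arcsin(g/2)$. Thus $\sin(\theta-s)\le g/2$, which also holds trivially if $g>2$. Therefore
$$\sin\theta\le\sin s+\frac g2\cos s\le\frac{\sin s}s\Big(s+\frac g2\Big),$$
proving (8).

Now use the measure-preserving coordinate $x\mapsto|E\cap(-\infty,x]|$. By (8), $|k|$ is dominated by the kernel $\sin((x-y)/2)/(\pi(x-y))$ on $[0,2\pi t]$. That kernel has norm $\lambda_0(t)$.

(b) Apply Lemma 3 with $a=1$, and then Lemma 1.

(c) Replacing $u$ by $\bar u$ negates the spectrum of $T$, so it suffices to bound $T$ from above.

Interpolating along shortest arcs across the gaps gives a phase $\varphi$ for $u$ with $|\varphi'|\le\pi/2$. Apply Lemma 3 to $\varphi+\pi x/2$ with $a=\pi$, and multiply the resulting Schur function by $e^{i\pi z/2}$. Lemma 1 gives $T\le\lambda_0(\pi t)I$. This proves (c) on any bounded range of $t$.

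For large $t$, apply Lemma 4 with $\gamma=A/\sqrt t\le1$, where the absolute constant $A$ is chosen below. Put $a=1+\gamma^2$, so that $\lambda=\lambda_0(t+A^2)$. By (2), $V\ge t$ for large $t$. Then (7) gives
$$\mu_x:=\mu([x-r_0,x+r_0])\le C_2/\sqrt t,\qquad C_2=2\sqrt{2r_0}.$$
The function $m$ associated with $\varphi_1$ satisfies $m\le1$ and
$$a\,m(x)\ge\tfrac12(1-\mu_x)-C_1\mu_x/\gamma.$$
With $A=4C_1C_2$, the right side is nonnegative once $t\ge4C_2^2$.

Lemma 3 now supplies a Schur function $w$ with $e^{i\varphi_1}w\in\mathcal D_\lambda$ on $E$. So $uw_1w$ lies in the disc with diameter $[b_1\frac{1-\lambda}{1+\lambda},1]$. This disc is $\mathcal D_{\lambda'}$, where
$$1-\lambda'\ge\frac{b_1}2\big(1-\lambda_0(t+A^2)\big)\ge b\,(1-\lambda_0(t))$$
by (2). Lemma 1 completes the proof. $\square$

## 5. Related Work and Extensions

Coherence restrictions on oversampled grids also underlie the band-exclusion methods of Fannjiang and Liao [12]. Conditioning under a minimum separation goes back to Ingham [13]; see [2, 3, 4] for sharper forms. The function $S$ in Section 3.2 is the critical case of the Selberg minorant used in [3].

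At the critical gap there is no lower Riesz bound independent of $K$ [13, 14]. Ingham's coefficient inequality [15] gives a bound of order $1/K$ in continuous time. Theorem 1 identifies the exact exponent when the frequencies lie on a grid. Our example adapts the classical device of shifting part of an integer lattice, whose $L^p$ theory is developed in [16].

The ill-conditioning of arithmetic progressions is Slepian's [17]. Shah and Urschel [18] determine exponential conditioning rates for Fourier submatrices and Vandermonde matrices. The new part of Theorem 2 is the matching bound over all admissible supports, with no loss depending on $K$. Such a bound cannot follow from separation alone, since one-bin separation already permits $\lambda_{\min}\to0$.

Donoho and Stark proved their inequality for small time–bandwidth products by rearrangement [19], and Theorem 3(a) follows that approach. Abreu and Speckbacher [6] proved the full linear-phase inequality, with its equality cases, by perturbing the zeros of an extremizer. Theorem 3(b) allows nonlinear phases and uses a different method. Up to sign, the function $q$ in Lemma 3 is a normalized Cauchy transform, as studied by Poltoratski [20].

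Three cases remain unsettled here:

- the exact constant in Theorem 2 for $t>1/2$;
- the redundancy $c=2$;
- matching bounds when $\nu\ge\nu_c$ and $c\nu$ stays bounded.

## 6. Conclusions

Sinusoidal structure does not remove the restriction $K=O(1/\nu)$ needed for a fixed isometry constant in the coherence-inhibiting model. It does determine how conditioning deteriorates beyond that range. For $c\ge3$ and $\nu<\nu_c$, the worst smallest eigenvalue decays with exponent exactly $1-2/c$. In the fine-grid limit, it has the order of the prolate leakage $1-\lambda_0(K\nu)$.

## Appendix A. Proof of Theorem 1(b) and (c)

*The basic example.* Let $D=\lceil1/\nu\rceil$, let $R\ge4D$ be an integer, and put $N_0=cR-1$. Consider the $N_0+1$ grid frequencies
$$x_{j,n}=jN_0/c+n,\qquad0\le j<c,\quad0\le n<R.$$
They form $c$ runs with unit spacing, and consecutive runs are $1-1/c$ apart.

The points $z_{j,n}=e^{2\pi ix_{j,n}/N_0}$ are the roots of
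$$p(z)=\prod_{n=0}^{R-1}\big(z^c-e^{2\pi icn/N_0}\big).$$
By Lagrange interpolation, coefficients $a_{j,n}$ proportional to $1/p'(z_{j,n})$ satisfy
$$\sum_{j,n}a_{j,n}z_{j,n}^{\,l}=0\qquad(0\le l<N_0).\tag{A.1}$$

Their moduli $r_n=|a_{j,n}|$ do not depend on $j$, and $r_n=r_{R-1-n}$. Normalize $r_0=1$. For $1\le n\le(R-1)/2$,
$$\frac{r_n}{r_{n-1}}=\frac{\sin(\pi(cn-1)/N_0)}{\sin(\pi cn/N_0)}=\Big(1-\frac1{cn}\Big)e^{O(1/R)}.$$
Hence $r_n$ is comparable to $(1+n)^{-1/c}$ in this range.

Delete the first and last $D$ frequencies of each run. Remaining frequencies in the same run are orthogonal. Those in different runs are at least $2D$ apart, so their coherence is at most $\nu$ by (1).

The deleted coefficients have energy at most $CD^{1-2/c}$, and the retained ones have energy at least $bR^{1-2/c}$. By (A.1), the retained signal is the negative of the deleted signal. The large sieve, applied to the deleted signal, shows that the retained support has
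$$\lambda_{\min}\le C(D/R)^{1-2/c}.$$
Taking $R=\lfloor K/c\rfloor$ and $N=N_0$ proves the first claim of (b). If this $R$ is less than $4D$, then $K\nu\le C$ and the bound $\sigma\le1$ suffices.

*Long signals.* We may assume that $\eta<1$ and that $K$ is large. Take $R=\lfloor K^{1-\eta}\rfloor$ and $L=K/4$. Extend all the frequencies and coefficients above to $\mathbb R$ with period $N_0$.

Fix a smooth function $0\le w\le1$ supported in $[-1,1]$ and equal to one on $[-\frac12,\frac12]$. At most $K$ of the frequencies lie in $[-L,L]$. Poisson summation gives
$$\sum_xa_xw(x/L)e^{2\pi ix\xi}=\frac L{N_0}\sum_{l\in\mathbb Z}s_l\,\hat w\big(L(\xi-l/N_0)\big),$$
where $\hat w(\xi)=\int w(y)e^{2\pi iy\xi}dy$ and $s_l=O(R)$ is the sum in (A.1).

On the unit interval $[-\frac1{2N_0},1-\frac1{2N_0}]$, every nonzero term has $|\xi-l/N_0|\ge1/(2N_0)$. Since $L/N_0\ge bK^\eta$ and $\hat w$ decays faster than any power, the sum is uniformly $o(1)$ there.

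Delete the ends of the runs as before. The deleted energy is at most $C(L/R)D^{1-2/c}$, and the retained energy is at least $b(L/R)R^{1-2/c}$. The retained support is admissible for all large $N$. By the large sieve, its limiting Gram matrix has $\lambda_{\min}\le C(D/R)^{1-2/c}$. This proves the second claim of (b).

*Above the threshold.* Take $x_k=k(1-1/c)$ for $0\le k<K$. Since $|\sin(\pi k/c)|\le k\sin(\pi/c)$, the limiting coherences are at most $\nu_c<\nu$. The support is therefore admissible for large $N$.

The coefficients $a_k=(-1)^k\binom{K-1}k$ have $\|a\|_2^2\ge4^{K-1}/K$. For $|\xi|\le1/2$,
$$\Big|\sum_ka_ke^{2\pi ix_k\xi}\Big|\le\big(2\cos(\pi/(2c))\big)^{K-1}.$$
This proves (c). $\square$

## Appendix B. Proof of Theorem 2

*The example.* Let $\beta\in c^{-1}\mathbb Z$ be largest subject to $\beta\le\nu(1-\beta)\operatorname{sinc}(K/N)$. Then $\beta/\nu\to1$. By (1), the frequencies $k(1-\beta)$, $0\le k<K$, are admissible.

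After a diagonal unitary conjugation, their Gram matrix is
$$I-\big(\beta\operatorname{sinc}(\beta(j-k))\big)_{j,k}+o(1)$$
in operator norm. The subtracted matrix is a Riemann-sum discretization of the sinc kernel on $[0,t]$. Hence $\limsup\sigma\le1-\lambda_0(t)$.

*From the circle to the line.* Let $\{x_k\}$ be any admissible support, and put $u_k=e^{2\pi ix_k}$. Cut the circle at a uniformly random point and lift the frequencies to an interval of length $N$. Let $G'$ have diagonal one and off-diagonal entries
$$G'_{jk}=\frac{u_j\bar u_k-1}{2\pi i(x_j-x_k)}.$$

If $x_j-x_k\equiv d\in(0,N)$, the lifted difference is $d$ with probability $1-d/N$ and $d-N$ otherwise. Its reciprocal therefore has mean $1/d+1/(d-N)$. The corresponding entry of $G_\Omega$ is $(u_j\bar u_k-1)/(N(e^{2\pi id/N}-1))$. The function
$$\frac1{e^{2\pi iy}-1}-\frac1{2\pi i}\Big(\frac1y+\frac1{y-1}\Big)$$
is bounded on $(0,1)$, so $\|G_\Omega-\mathbb EG'\|\le CK/N$. It remains to bound $\|G'-I\|$ uniformly over supports and cuts.

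*From points to intervals.* Order the lifted points. By (1), $|u_j-u_k|\le2\pi\nu|x_j-x_k|$, and consecutive points are at least $1-o(1)$ apart. Let $E$ be the union of the cells $[x_k,x_k+\ell]$, where $\ell\le1$ is smaller than all spacings.

If $x_{k+1}-x_k\le\nu^{-1/2}$, define $u$ on the $k$th cell by constant-speed interpolation along the shorter arc from $u_k$ at $x_k$ to $u_{k+1}$ at $x_{k+1}$. On every other cell, set $u=u_k$. The triangle inequality shows that $u$ is Lipschitz on $E$ with constant $a=2\pi\nu(1+C\sqrt\nu)$. We can choose $\ell=1-o(1)$ so that also $aK\ell\le2\pi t$.

The kernel (6) is $O(\nu)$ on $E\times E$. On the product of cells $j\ne k$, it differs from $G'_{jk}$ by $O(\nu/|j-k|)$. Compress $T$ to functions that are constant on cells, and sum these errors by rows. This gives
$$\ell\,\|G'-I\|\le\|T\|+C\nu\log(2K).$$

Dilation by $a$ preserves $\|T\|$ and yields (5) on a set of length at most $2\pi t$. Since $\nu\log(2K)\to0$ and $\lambda_0$ is increasing, Theorem 3(a) and (c) give the required upper bounds on $\limsup\delta$. Together with the example and $1-\delta\le\sigma$, they prove Theorem 2. $\square$

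## Appendix C. Proof of Lemma 2

Write $I_\lambda=[-l,l]$. Since $\operatorname{Im}X(z)\ge\operatorname{Im}z$, the function $e^{i(X(z)-z)}$ is a Schur function. Lemma 1, with $E=I_\lambda$ and $u=e^{ix}$, gives $\lambda_0(l/\pi)\le\lambda$.

For the reverse inequality, put $Z=-\cot(X/2)$. Then
$$\operatorname{Im}Z=\operatorname{Re}\frac{1+e^{iX}}{1-e^{iX}}.$$
This equals $1/\lambda$ on $(-l,l)$. On $\mathbb R\setminus I_\lambda$, the function $Z$ is real, with simple poles where $X\in2\pi\mathbb Z$.

Near $l$ we have $0<\operatorname{Im}Z<1/\lambda$ in $\mathbb C_+$. Hence $Z-(\pi\lambda)^{-1}\log(z-l)$ has bounded imaginary part vanishing on the line, and it extends analytically across $l$. The endpoint $-l$ is symmetric.

By reflection, $Z'=X'/(2\sin^2(X/2))$ extends meromorphically to $\mathbb C$. It has simple poles at $\pm l$, and all its other poles are double. It has no zeros, because $X$ is conformal up to the analytic boundary arcs. Therefore
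$$\frac1{(z^2-l^2)Z'(z)}=f(z)^2$$
for an entire function $f$ that is real on $\mathbb R$. At infinity, $|f(z)|=O(e^{|\operatorname{Im}z|/2}/|z|)$. Thus $f\in L^2(\mathbb R)$, and $f$ has exponential type at most $1/2$.

Since $Z-i=-e^{iX/2}/\sin(X/2)$, the function $f^2(Z-i)$ is analytic in $\mathbb C_+$ and is $O(|z|^{-2})$ at infinity. Its only boundary singularities are logarithmic, so its integral over $\mathbb R$ vanishes. Taking imaginary parts gives
$$\int_{-l}^lf^2=\lambda\int_{\mathbb R}f^2.$$
Hence $\lambda_0(l/\pi)\ge\lambda$.

For the second assertion, the map $\zeta\mapsto\sqrt{\zeta^2+V^2}$ sends $\mathbb C_+\setminus[0,iV]$ onto $\mathbb C_+$. Since $[0,iV]\subset H_\lambda$, the maximum principle on $\mathbb C_+\setminus H_\lambda$ gives
$$\operatorname{Im}X^{-1}(\zeta)\le\operatorname{Im}\sqrt{\zeta^2+V^2}\le|\zeta|^2/V.$$
The last step uses $|\sqrt{1+v}-1|\le|v|$ for the root with nonnegative real part. $\square$

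## Appendix D. Proof of Lemma 4

*An initial phase.* Choose a continuous $\varphi$ with $e^{i\varphi}=u$ on $E$, linear on the gaps, as follows.

- On a *short* gap, of length $g<1/5$, use the increment of least absolute value. Then $|\varphi'|\le2\arcsin(g/2)/g\le1+g^2$.
- On every other bounded gap, use the increment in $(-2\pi,0]$.
- On the two unbounded gaps, use slope one.

On $E$ we have $|\varphi'|\le1$. The deficit $d=(1-\varphi')_+$ has compact support and is at most $1+10\pi$.

*Multipliers.* Call a real function $\psi$ *balanced at $x_0$* if it is bounded by an absolute constant, is supported in $[x_0-60,x_0+60]$, and satisfies
$$\int\psi=2\pi n\ \text{ for an integer }n\ge0,\qquad\int(x-x_0)\psi(x)\,dx=0.$$
For such a function, define on $\mathbb C_+$
$$w_\psi(z)=\big((z-x_0)^2+1\big)^n\exp\Big(-\frac1\pi\int\psi(y)\log(z-y)\,dy\Big).$$
This function is analytic, continuous up to $\mathbb R$, and tends to one at infinity. On $\mathbb R$ its argument is $-\int_x^\infty\psi$. The two moment conditions give
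$$\big|\log|w_\psi(x)|\big|\le\frac C{1+(x-x_0)^2}.\tag{D.1}$$

*Block corrections.* Partition $\mathbb R$ into blocks $B$ of length $30$, and put $\chi=\frac1{120}\mathbf 1_{[-60,60]}$.

If $\int_Bd>0$, write $\int_Bd=2\pi n_B+r_B$ with $n_B$ an integer and $0\le r_B<2\pi$. Let $x_B$ be the centroid of $d\mathbf 1_B$. Then
$$\psi_B=d\mathbf 1_B-r_B\,\chi(\cdot-x_B)$$
is balanced at $x_B$.

If $B$ meets a short gap of length at least $\gamma$, let $\Gamma_B$ be a longest short gap meeting $B$. Denote its length by $g_B$ and its center by $y_B$, and put $s_B=120g_B^2<2\pi$. Then
$$\tilde\psi_B=s_B\big(g_B^{-1}\mathbf 1_{\Gamma_B}-\chi(\cdot-y_B)\big)$$
is balanced at $y_B$. Terms not defined by these rules are omitted below.

Let $w_1$ be the product of the finitely many corresponding multipliers. By (D.1), $\log|w_1|$ is bounded on $\mathbb R$ by an absolute constant. After multiplication by a positive constant, $w_1$ is a Schur function with $|w_1|\ge b_1$ on $\mathbb R$.

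Set
$$\varphi_1(x)=\varphi(x)-\int_x^\infty\sum_B\Big(\psi_B+\tilde\psi_B-\frac{2\pi}{g_B}\mathbf 1_{\Gamma_B}\Big).$$
For $x\in E$, the last terms contribute multiples of $2\pi$. Hence $uw_1=|w_1|e^{i\varphi_1}$ on $E$. Moreover,
$$\varphi_1'=1+(\varphi'-1)_+-\sum_B\Big[r_B\chi(\cdot-x_B)+s_B\chi(\cdot-y_B)+\frac{2\pi-s_B}{g_B}\mathbf 1_{\Gamma_B}\Big].$$

*Slope bounds.* On a block without a selected gap, $(\varphi'-1)_+\le\gamma^2$. On a block with one, $(\varphi'-1)_+\le g_B^2=s_B\chi(\cdot-y_B)$. Every term in the brackets is nonnegative, so $\varphi_1'\le1+\gamma^2$.

Each bracket is at most $C/\gamma$, has integral less than $4\pi$, and is supported within distance $61$ of its block. Therefore $\varphi_1'\ge-C_1/\gamma$, and for $x<y$,
$$\varphi_1(y)-\varphi_1(x)\ge\Big(1-\frac{4\pi}{30}\Big)(y-x)-C.$$
Since $4\pi/30<1/2$, the last assertion holds with an absolute $r_0$. $\square$
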